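\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ng}{N_{\mathrm g}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rev}{^{\mathrm R}}
\newcommand{\cov}[2]{[\![#1,#2]\!]}

\title{The arrow of time in scale-invariant learning:\\ norm inversion and entropy production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a scale-invariant network trained with weight decay obey an exact constraint that their time reverse violates. Their usual entropy production is therefore infinite. How irreversible is the sequence of weight directions, which determine what the network computes? We answer this question for the discrete nonlinear dynamics, with and without gradient memory, when the memory is shorter than the decay time. We first find all time reversals that respect the constraint. Without memory they are inversions in a sphere. With memory they multiply each weight group by an exponential average of its future effective learning rates. Next we assume that the gradient noise has a positive, regular density with exponentially bounded tails. For any number of coupled groups and any ergodic stationary state, we obtain an exact formula for the rate at which the directions reveal the arrow of time. It is the least entropy production of the full optimizer over these reversals. It is finite, and it is never zero. Finally, we compute it at small decay for one group without memory, with Gaussian noise, a stable step and a single nondegenerate minimum at which curvature and noise commute. The frozen-norm harmonic theory is reversible in this case. The true rate is the sum of an anharmonic term and an explicit weighted variance of the mode temperatures.
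\end{abstract}

\noindent\textbf{Keywords:} Stationary states; Entropy production; Stochastic processes; Machine learning.

\section{Introduction}\label{sec:intro}

A thermodynamic account of stationary learning has to say whether the stationary state is an equilibrium, and if not, by how much it fails to be one. Sadrtdinov et al.\ \cite{sadrtdinov} described scale-invariant networks with weight decay as an ideal gas, using a diffusion approximation. Itin \cite{itin} studied the finite-step dynamics and showed that their entropy relation follows from scale symmetry, so that it is no evidence of equilibrium. He also found an obstruction to the standard test. For stochastic gradient descent (SGD), consecutive weights satisfy $w_t\cdot w_{t+1}=(1-\gamma)\|w_t\|^2$, where $\gamma$ is the decay per step. The reversed pair violates this equation whenever the norm changes, and the relative entropy between the two orders is infinite. The third open question of \cite{itin} asks how large the irreversibility is for the directions alone, whether it is finite, and how the full state should be reversed when the optimizer has memory.

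Existing approaches do not settle these points. Irreversibility is normally measured by a log-ratio of forward and backward path probabilities \cite{lebowitz,gaspard,roldan}. Probability currents of SGD have been studied in diffusion and linear approximations \cite{chaudhari,kunin,adhikari}. The irreversibility caused by discretizing a Langevin equation was computed in \cite{katsoulakis}, and small-step expansions for training algorithms appear in \cite{ziyin}. These works do not treat the radial constraint. Projecting onto the directions removes the constraint, but the projected process is not Markov. Its hidden step size depends on all past angles and does not forget them.

The first result identifies the correct reversal (Theorem~\ref{thm:reversal}). Let $\beta<1-\gamma$ be the memory parameter and $q=\beta(1-\gamma)$. The only weights with which the optimizer can retrace the directions of a group are
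\begin{equation}\label{eq:reversal}
\tilde w_t=K\,w_t\sum_{j\ge0}\frac{q^j}{w_{t+j}\cdot w_{t+j+1}},\qquad K>0 .
\end{equation}
For SGD this is an inversion in a sphere, so the logarithm of the norm is odd under time reversal. The friction variable of the Nos\'e--Hoover thermostat and of its stochastic versions has the same parity \cite{hoover,jones}. With memory, the reversal involves the whole future.

Our central result is an exact formula for the irreversibility of the directions (Theorem~\ref{thm:main}). It holds at finite step and finite decay, for any number of coupled groups, in any ergodic stationary state. It requires the gradient noise to have a positive density satisfying condition~(N) below. The log-likelihood ratio between a record of directions and its reverse grows at a finite rate $\Pi_*$. This rate is the minimum over $K$ of the entropy production of the full optimizer under \eqref{eq:reversal}. Under the same assumptions $\Pi_*>0$ (Theorem~\ref{thm:positive}). No choice of loss or of noise law in this class makes the directions an equilibrium process.

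The last result gives the size of $\Pi_*$ in a case where the harmonic theory predicts zero. With frozen norms, that theory is reversible whenever curvature and noise commute, even if the modes have different temperatures $T_k$ \cite[Prop.~12]{itin}. We consider SGD on one group with Gaussian noise of variance proportional to $\gamma$, a stable step, and a single nondegenerate minimum at which the two matrices commute. Theorem~\ref{thm:size} shows that, as $\gamma\to0$, the rate $\Pi_*$ is a nonnegative anharmonic term plus a positive combination of the squares $(T_j-T_k)^2$, up to $o(\gamma)$. Equal mode temperatures are thus necessary for reversibility on the time scale $1/\gamma$ of the norm. For isotropic noise the same calculation fixes the sign and size of the curvature observable of \cite{itin}.

Section~\ref{sec:setting} defines the dynamics and Section~\ref{sec:reversal} constructs the reversal. Section~\ref{sec:ep} derives the entropy production and its positivity. Section~\ref{sec:size} treats small decay, and Section~\ref{sec:discussion} discusses the scope of the results.

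\section{Stochastic dynamics of scale-invariant groups}\label{sec:setting}

\paragraph{Groups and update.}
The parameters form $\Ng$ scale-invariant groups $w_a\in\R^{D_a+1}\setminus\{0\}$, $D_a\ge1$, with norms $r_a$ and directions $n_a=w_a/r_a$. Let $G_t=(G_{a,t})_a$ be the stochastic gradient at the normalized point $n_t=(n_{a,t})_a$. Scale invariance gives $G_{a,t}\perp n_{a,t}$, and the gradient at $w_t$ has components $G_{a,t}/r_{a,t}$. We omit the group index in formulas that hold group by group. The update is
\[
m_{t+1}=\beta m_t+(1-\beta)\,G_t/r_t,\qquad w_{t+1}=\alpha w_t-\eta\,m_{t+1},\qquad \alpha=1-\gamma .
\]
Rescaling $w$ by $\eta^{-1/2}$ and $m$ by $\eta^{1/2}$ sets $\eta=1$ \cite{li,itin}. Throughout,
\[
0\le\beta<\alpha<1,\qquad q=\alpha\beta,\qquad \nu=\beta/\alpha<1 .
\]
Eliminating $m$ gives
\begin{equation}\label{eq:update}
w_{t+1}-(\alpha+\beta)w_t+q\,w_{t-1}=-(1-\beta)\,G_t/r_t .
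\end{equation}
We write $\cF_t$ for the history up to $w_t$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\paragraph{Admissible paths.}
Put $y_t=w_t\cdot w_{t+1}$ and $\mu_t=n_t\cdot n_{t+1}=\cos\vartheta_t$. The radial component of \eqref{eq:update} is the constraint
\begin{equation}\label{eq:constraint}
y_t+q\,y_{t-1}=(\alpha+\beta)\,r_t^2 .
\end{equation}
In particular $y_t$ is $\cF_t$-measurable. Its inverse plays the role of the effective learning rate. We call a sequence $(w_t)_{t\in\mathbb Z}$ of nonzero vectors \emph{admissible} if it satisfies \eqref{eq:constraint} and $y_t\ge\alpha r_t^2$ for all $t$.

A stationary random sequence that satisfies \eqref{eq:constraint} is almost surely admissible. Indeed, $\varpi_t=\alpha y_{t-1}-r_t^2$ obeys $\varpi_{t+1}=q\varpi_t-\|\alpha w_t-w_{t+1}\|^2$. Hence $\varpi_t\le q^j\varpi_{t-j}$, which tends to zero in probability as $j\to\infty$. It follows that $y_t=\alpha r_t^2-\beta\varpi_t\ge\alpha r_t^2$.

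On an admissible path $\mu_t>0$. With the tangent vectors $\tau_t^\pm=n_{t\pm1}/(n_t\cdot n_{t\pm1})-n_t$, the tangential component of \eqref{eq:update} reads
\begin{equation}\label{eq:G}
(1-\beta)\,G_t=-\big(y_t\,\tau_t^++q\,y_{t-1}\,\tau_t^-\big).
\end{equation}
We use this equation to define $G_t$ on any admissible path. We also write $J_t=y_t\tan\vartheta_t\le r_tr_{t+1}$.

\paragraph{Noise.}
The probabilistic results use the following condition.
\begin{enumerate}[label=(N),leftmargin=*]
\item Given $\cF_t$, the vector $G_t$ has density $e^{-U(n_t,G)}$ on the tangent space at $n_t$. The function $U$ is continuous and continuously differentiable in $G$, with $U\ge c\|G\|-C$ and $\|\nabla_GU\|\le C(1+\|G\|)$.
\end{enumerate}
It covers every continuously differentiable loss with Gaussian noise whose covariance is continuous and positive definite. Correlations between groups are allowed. It also covers the minibatch gradients of finitely many such losses, perturbed by an arbitrarily weak isotropic Gaussian tangent noise.

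Given $\cF_t$, equation \eqref{eq:G} is an affine bijection between $G_t$ and $\tau_t^+$. The map $n_{t+1}\mapsto\tau_t^+$ has Jacobian $\mu_t^{-(D+1)}$ on the open hemisphere around $n_t$. The conditional density of $n_{t+1}$ with respect to surface measure is therefore
\begin{equation}\label{eq:density}
p_t=e^{-U(n_t,G_t)}\prod_a\Big(\frac{y_{a,t}}{1-\beta}\Big)^{D_a}\mu_{a,t}^{-(D_a+1)} .
\end{equation}
It is positive for every \emph{acute} step, meaning one with all $\mu_{a,t}>0$.

\begin{lemma}[Stationary states]\label{lem:stationary}
Under \textup{(N)} an ergodic stationary state exists. In every stationary state, $r_a$ and $1/r_a$ have moments of all orders.
\end{lemma}
\begin{proof}
Consider a stationary state, or a start with $m_0=0$. In both cases $\varpi_t\le0$, so $r_{t+1}\ge\alpha r_t$. This gives $r_t^2\ge\alpha^{2j-1}J_{t-j}$ for $j\ge1$. By \eqref{eq:G} and (N), the vector $y_t\tau_t^+$, whose length is $J_t$, has a bounded conditional density. Conditioning successively on $k$ steps gives $\Prob(r_t^2\le\varepsilon)\le C_k\varepsilon^k$ for $t\ge k$. Every moment of $1/r_t$ and of $\|G_t\|/r_t$ is thus bounded for large $t$. Since $m_t$ and $w_t$ are geometrically weighted sums of the vectors $G_s/r_s$, the stationary moments follow, as does tightness from the start $m_0=0$. The chain is Feller. The Krylov--Bogolyubov theorem and the ergodic decomposition complete the proof.
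\end{proof}

\section{Exact time reversal}\label{sec:reversal}

The next two statements are deterministic and concern one group. They hold whatever the loss, the noise and the other parameters do.

\begin{lemma}[The angles determine the norms]\label{lem:lift}
Every sequence of directions with $\mu_t>0$ is the direction sequence of an admissible path. This path is unique up to a constant positive factor. The ratios $f_t=y_t/r_t^2$ lie in $[\alpha,\alpha+\beta]$, and
\begin{equation}\label{eq:riccati}
f_{t+1}=\alpha+\beta-\frac{q\,\mu_t^2}{f_t},\qquad r_{t+1}=\frac{f_t}{\mu_t}\,r_t,\qquad y_{t+1}=\frac{f_tf_{t+1}}{\mu_t^2}\,y_t .
\end{equation}
\end{lemma}
\begin{proof}
The last two relations follow from the definition of $f_t$. Given them, the first is \eqref{eq:constraint} at time $t+1$, divided by $r_{t+1}^2$. The map $f\mapsto\alpha+\beta-q\mu^2/f$ sends $[\alpha,\infty)$ into $[\alpha,\alpha+\beta]$ and has Lipschitz constant at most $q/\alpha^2=\nu$. The recursion therefore has exactly one two-sided solution with $f_t\ge\alpha$. This solution determines the norms up to a factor.
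\end{proof}

\begin{theorem}[Norm inversion]\label{thm:reversal}
Let $(w_t)$ be admissible. The admissible paths with directions $(n_{-t})$ are exactly the paths $(\tilde w_{-t})$ given by \eqref{eq:reversal}, one for each $K>0$. For fixed $K$, the map $\Theta_K:(w_t)\mapsto(\tilde w_{-t})$ is an involution. The norms $\tilde r_t=\|\tilde w_t\|$ satisfy
\begin{equation}\label{eq:sandwich}
\frac{K}{\alpha+\beta}\le r_t\tilde r_t\le\frac{K}{\alpha-\beta}.
\end{equation}
For $\beta=0$ the map is $\tilde w=Kw/(\alpha\|w\|^2)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lift} the reversed directions have an admissible path $(\tilde w_{-t})$, unique up to scale. Put $\tilde f_t=\tilde w_t\cdot\tilde w_{t-1}/\tilde r_t^2\in[\alpha,\alpha+\beta]$. The two constraints are
\[
\mu_tr_{t+1}+q\mu_{t-1}r_{t-1}=(\alpha+\beta)r_t,\qquad
\mu_{t-1}\tilde r_{t-1}+q\mu_t\tilde r_{t+1}=(\alpha+\beta)\tilde r_t .
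\]
Multiply the first by $\tilde r_t$ and the second by $r_t$, and subtract. This shows that $K:=\mu_t(r_{t+1}\tilde r_t-q\,r_t\tilde r_{t+1})$ does not depend on $t$. We have $\mu_tr_{t+1}=f_tr_t$ and $q\mu_t\tilde r_{t+1}=(\alpha+\beta-\tilde f_t)\tilde r_t$, so
\begin{equation}\label{eq:green}
K=r_t\tilde r_t\,\big(f_t+\tilde f_t-\alpha-\beta\big).
\end{equation}
Hence $K>0$ and \eqref{eq:sandwich} holds. The constant $K$ is proportional to the free scale of $\tilde w$. Equation \eqref{eq:green} is symmetric in the two paths, so $\Theta_K$ is an involution. Finally, the definition of $K$ can be written as
\[
\frac{\tilde r_t}{r_t}=\frac{K}{y_t}+q\,\frac{\tilde r_{t+1}}{r_{t+1}} .
\]
By \eqref{eq:sandwich} and $r_{t+j}\ge\alpha^jr_t$, we have $q^j\tilde r_{t+j}/r_{t+j}\le C\nu^j/r_t^2\to0$. Iteration gives \eqref{eq:reversal}.
\end{proof}

The algebra is that of Jacobi matrices \cite{teschl}. Up to powers of $q$, the two norms are the Weyl solutions of the matrix with off-diagonal entries $\mu_t$, and $K$ is their Wronskian. Time reversal exchanges the two solutions.

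\begin{corollary}[Memory excludes local reversals]\label{cor:local}
Assume \textup{(N)} and an ergodic stationary state. Let $\hat w_t$ be a positive multiple of $n_t$, given by a fixed measurable function of the parameters in a finite window around $t$. If $\beta>0$, then $(\hat w_{-t})$ violates \eqref{eq:constraint} with positive probability. If $\beta=0$, it does so unless $\hat w_t$ is a constant multiple of $w_t/\|w_t\|^2$.
\end{corollary}
\begin{proof}
If the constraint holds almost surely, the stationary path $(\hat w_{-t})$ is admissible. Then $\hat w=\tilde w$ for a shift-invariant $K$, which is constant by ergodicity. This settles $\beta=0$.

For $\beta>0$, it follows that $\tilde f_0$ is $\cF_j$-measurable for some $j$. Since $\tilde f_t=\alpha+\beta-q\mu_t^2/\tilde f_{t+1}$, so is $\tilde f_j$. But $\alpha+\beta-\tilde f_j$ lies between $q\mu_j^2/(\alpha+\beta)$ and $q\mu_j^2/\alpha$. Given $\cF_j$, the variable $\mu_j$ comes arbitrarily close to both $0$ and $1$ with positive probability. This is a contradiction.
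\end{proof}

A law that violates \eqref{eq:constraint} has infinite relative entropy with respect to the forward law. This applies to every reversal that keeps the weights and changes only the memory variable.

\section{Entropy production}\label{sec:ep}

\subsection{An exact formula for the directions}

Fix an ergodic stationary state and apply $\Theta_{K_a}$ to each group, with $K\in(0,\infty)^{\Ng}$. Put $\tilde y_t=\tilde w_t\cdot\tilde w_{t+1}$. By \eqref{eq:G}, the gradient that the reversed path requires at $n_t$ is
\begin{equation}\label{eq:Grev}
\tilde G_t=-\frac{\tilde y_{t-1}\,\tau_t^-+q\,\tilde y_t\,\tau_t^+}{1-\beta}.
\end{equation}
Let $\tilde p_t$ be the density \eqref{eq:density} of the reversed step from $n_t$ to $n_{t-1}$. As in \cite{lebowitz,spinney}, the entropy production per step is the mean log-ratio of the forward and backward transition densities:
\begin{equation}\label{eq:Pi}
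\Pi(K)=\E\log\frac{p_0}{\tilde p_0}
=\E\Big[U(n_0,\tilde G_0)-U(n_0,G_0)+\sum_aD_a\log\frac{y_{a,0}}{\tilde y_{a,0}}\Big].
\end{equation}
All terms are integrable by Lemma~\ref{lem:stationary}, \eqref{eq:sandwich} and $\mu_t\ge\alpha r_t/r_{t+1}$. The factors $\mu$ cancel by stationarity.

An observer of the directions alone needs no convention about norms or memory. Let $P_N$ be the density of $(n_0,\dots,n_N)$, with the norms and the memory integrated out.

\begin{theorem}[Irreversibility of the directions]\label{thm:main}
Assume \textup{(N)}. In every ergodic stationary state,
\begin{equation}\label{eq:main}
\frac1N\log\frac{P_N(n_0,\dots,n_N)}{P_N(n_N,\dots,n_0)}\ \longrightarrow\ \Pi_*:=\min_K\Pi(K)<\infty
\end{equation}
in probability. Consequently, fix $\varepsilon\in(0,1)$ and consider tests that accept a forward record with probability at least $1-\varepsilon$. The least probability with which such a test accepts a reversed record is $e^{-N\Pi_*+o(N)}$.
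\end{theorem}

The minimum appears because the angles determine the norms only up to one factor per group. The density $P_N$ is essentially a mixture over these factors. A mixture likelihood selects the best-fitting parameter even when the data do not come from the model \cite{berk}, and the next lemma proves this in our setting. For $z\in(0,\infty)^{\Ng}$, let $p_t(z)$ denote \eqref{eq:density} after replacing every $y_a$ by $z_ay_a$, and hence $G_a$ by $z_aG_a$.

\begin{lemma}[Likelihood of a stationary record]\label{lem:likelihood}
Let $P_N$ come from any stationary state of a model satisfying \textup{(N)}. Let $(w_t)$ be any stationary ergodic admissible process for which all $r_a^{\pm1}$ have all moments and $(n_0,n_1)$ has a density. Then, almost surely,
\[
\frac1N\log P_N(n_0,\dots,n_N)\ \longrightarrow\ \max_z\E\log p_0(z).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the mixture.} Given $(n_0,n_1)$, the hidden state of the model is $h=(y_0',f_0')$, with one entry of each kind per group. Let $\rho(dh)$ be its conditional law. The recursion \eqref{eq:riccati}, run with the observed angles, produces $(y_t',f_t')$ and densities $p_t'(h)$. Then
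\begin{equation}\label{eq:mixture}
P_N(n_0,\dots,n_N)=P_1(n_0,n_1)\int\prod_{t=1}^{N-1}p_t'(h)\,\rho(dh).
\end{equation}
The contraction in Lemma~\ref{lem:lift} gives $|f_t'-f_t|\le\beta\nu^t$. Hence
\[
y_t'=z(h)\,y_t\,e^{O(\nu^t)}
\]
with a deterministic constant. The factor $z(h)$ depends on the record. It is continuous in $h$ and, in each group, proportional to $y_0'$. By \eqref{eq:G}, the gradients inferred from $h$ satisfy
\begin{equation}\label{eq:transient}
\|G'_{a,t}-z_aG_{a,t}\|\le Cz_a\,\nu^t\,(J_{a,t}+J_{a,t-1}).
\end{equation}
The series $\sum_t\nu^t(1+J_{a,t}^2+J_{a,t-1}^2)$ converge almost surely. By (N), the sum $\sum_{t<N}[\log p'_t(h)-\log p_t(z(h))]$ is therefore bounded in $N$, uniformly over all $h$ with $z(h)$ in a compact set. On compact sets, $\log p_t(z)$ is Lipschitz in $z$ with an integrable stationary constant. The ergodic theorem then gives
\begin{equation}\label{eq:uniform}
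\frac1N\sum_{t=1}^{N-1}\log p'_t(h)\longrightarrow\Lambda(z(h)),\qquad \Lambda(z)=\E\log p_0(z),
\end{equation}
uniformly over such $h$.

\emph{Step 2: upper bound.} We have $\E\|G_{a,0}\|>0$. Otherwise \eqref{eq:G} would give $J_{a,t}=qJ_{a,t-1}$, hence $J_{a,t}=0$ by stationarity, and $(n_0,n_1)$ would have no density. Now use $U\ge c\|G\|-C$, \eqref{eq:transient} and the ergodic theorem. For all large $N$ and all $h$,
\[
\frac1N\sum_{t=1}^{N-1}\log p'_t(h)\le C+\sum_a\big(D_a\log z_a-c\,z_a\big),\qquad z=z(h).
\]
The right-hand side also bounds $\Lambda(z)$, and it tends to $-\infty$ as $z$ leaves every compact subset of $(0,\infty)^{\Ng}$. Thus $\Lambda$ attains its maximum. With \eqref{eq:mixture} and \eqref{eq:uniform} we get $\limsup N^{-1}\log P_N\le\max\Lambda$.

\emph{Step 3: lower bound.} We claim that for almost every acute pair $(n_0,n_1)$, we have $P_1>0$ and the support of $\rho$ contains every point $(y^\circ,\alpha)$ with $y^\circ\in(0,\infty)^{\Ng}$. Then $z(h)$ takes every value on the support. Each neighbourhood of the maximizer of $\Lambda$ has positive weight in \eqref{eq:mixture}, and \eqref{eq:uniform} gives the lower bound.

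To prove the claim, take a set $O$ from a countable base of open sets, with $(y^\circ,\alpha)\in O$. Start from any state and move to $n_0$ by acute steps. Move each group away by an angle $\vartheta_a\in[0,\pi/2)$ and back, rest for $j$ steps, and then step to $n_1$. During the rest, $f$ converges to $\alpha$ uniformly in $\vartheta$, and the factors in \eqref{eq:riccati} that multiply $y$ converge to $\alpha^2<1$. For large $j$, the final $f$ is therefore as close to $\alpha$ as required, and $\vartheta_a=0$ gives a final $y_a<y_a^\circ$. This final value depends continuously on $\vartheta_a$ alone and diverges as $\vartheta_a\to\pi/2$. Some choice of angles thus ends in $O$.

The density \eqref{eq:density} is positive and continuous near the path just constructed. So, for some number $k$ of steps, the density of the last two directions on the event $\{h\in O\}$ is positive at $(n_0,n_1)$. Average over $k\ge2$ with positive weights, and over the starting state with the stationary law. The result is a version of $P_1(n_0,n_1)\rho(O)$, and it is positive.
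\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:likelihood} to the forward process. As a function of $n_1$, the quantity $p_0(z)$ is the transition density from a rescaled state. By Gibbs' inequality the maximum is at $z=(1,\dots,1)$, and the limit is $\E\log p_0$.

Next apply the lemma to the reversed process with all $K_a=1$. This process is stationary and ergodic, and it has all moments by \eqref{eq:sandwich}. Changing $K_a$ multiplies $\tilde y_a$ by $z_a=K_a^2$. Hence $N^{-1}\log P_N(n_0,n_{-1},\dots,n_{-N})$ converges almost surely to $\max_K\E\log\tilde p_0$. By stationarity, $N^{-1}\log P_N(n_N,\dots,n_0)$ has the same limit in probability. This proves \eqref{eq:main}.

The statement about tests is the usual proof of Stein's lemma. Let $W_N$ be the log-ratio in \eqref{eq:main}, and let $\delta>0$. The test $\{W_N\ge N(\Pi_*-\delta)\}$ has forward probability tending to one and reversed probability at most $e^{-N(\Pi_*-\delta)}$. Conversely, intersect any permitted test with $\{W_N\le N(\Pi_*+\delta)\}$. Its reversed probability is then at least $(1-\varepsilon-o(1))\,e^{-N(\Pi_*+\delta)}$.
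\end{proof}

For Gaussian noise, $\Pi$ is a convex quadratic function of $z=(K_a^2)_a$ minus $\sum_aD_a\log z_a$. The optimal reversal is then unique.

\subsection{Absence of equilibrium}

\begin{theorem}[Strict positivity]\label{thm:positive}
Assume \textup{(N)}. In every ergodic stationary state and for every $K$,
\begin{equation}\label{eq:bound}
\Pi(K)\ \ge\ D_{\mathrm{KL}}\big(\mathrm{law}(n_0,\tilde G_0)\,\big\|\,\mathrm{law}(n_0,G_0)\big)\ >\ 0 .
\end{equation}
In particular $\Pi_*>0$, and the process of directions is not reversible.
\end{theorem}
\begin{proof}
\emph{The inequality.} Let $\varphi(n,G)$ be smooth with compact support, and put $Z(n)=\int e^{\varphi-U}dG$. The function $\hat U=U-\varphi+\log Z$ also satisfies (N). Let $\hat P_N$ be the density of the directions in a stationary state of this second model. Lemma~\ref{lem:likelihood} shows that $N^{-1}\log\hat P_N(n_N,\dots,n_0)$ converges in probability to a limit of at least
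\[
\E\log\tilde p_0+\E\varphi(n_0,\tilde G_0)-\E\log Z(n_0).
\]
By Markov's inequality, the event $\hat P_N(n_N,\dots,n_0)>e^{\delta N}P_N(n_0,\dots,n_N)$ has probability at most $e^{-\delta N}$. The limit is therefore at most $\E\log p_0$. Jensen's inequality now gives
\[
\Pi(K)\ge\E\varphi(n_0,\tilde G_0)-\log\E e^{\varphi(n_0,G_0)} .
\]
The supremum over $\varphi$ is the relative entropy in \eqref{eq:bound} \cite{donsker}.

\emph{The two laws differ.} Fix a group. By \eqref{eq:riccati}, $f_{t+1}-\alpha\le\nu(f_t-\alpha)+\sin^2\vartheta_t$. Hence there are $\delta>0$ and $b<1$ such that $\tan\vartheta_t\le\delta$ for $0\le t<j$ implies $y_j\le Cb^jy_0$.

Let $A_j$ be the event that $(w_{-1},w_0)$ lies in a fixed compact set of positive probability and that $\delta/2\le\tan\vartheta_t\le\delta$ for $0\le t<j$. On $A_t$, both $y_t$ and $J_{t-1}$ are bounded, and $y_t\ge c\,\alpha^{2t}$. By \eqref{eq:G}, the event $A_{t+1}$ then requires the gradient of the group to lie in a bounded annulus of volume at least $c\,y_t^{D}$. The density of this gradient is bounded below on bounded sets. Therefore $\Prob(A_j)\ge e^{-Cj^2}$.

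Equation \eqref{eq:reversal} gives $\tilde r_t/r_t\ge K/y_t$, so $\tilde y_{t}\ge K^2/y_{t+1}$. On $A_j$, the variable $\tilde J_{j-1}=\tilde y_{j-1}\tan\vartheta_{j-1}$ is thus at least $c\,b^{-j}$. Also, $\tilde J_{t-1}\le q\tilde J_t+\|\tilde G_t\|$ by \eqref{eq:Grev}. Stationarity now yields
\[
\|\tilde G_0\|_{L^p}\ge(1-q)\,\|\tilde J_0\|_{L^p}\ge c\,b^{-j}e^{-Cj^2/p}\qquad\text{for all }j,p\ge1 .
\]
Choosing $j$ to be a small multiple of $p$ shows that $\|\tilde G_0\|_{L^p}$ grows at least exponentially in $p$. Condition (N) gives $\|G_0\|_{L^p}\le Cp$.
\end{proof}

The mechanism is simple. A quiet stretch of training shrinks the norm. In the reversed record the same stretch begins at a large norm, where an ordinary angular step needs an implausibly large gradient.

The bound \eqref{eq:bound} remains valid when both laws are projected onto any statistic. For SGD,
\[
\|\tilde G_{a,t+1}\|=\frac{K_a^2\,\|G_{a,t}\|}{\alpha^2\,r_{a,t}^2\,r_{a,t+1}^2}.
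\]
After minimizing over $K$, one obtains a lower bound on $\Pi_*$ that involves only weight norms and gradient norms.

\section{Small decay: mode temperatures and anharmonicity}\label{sec:size}

\subsection{The leading term}

We now let $\gamma\to0$ while the angular step stays of order one. The assumptions are as follows.
\begin{enumerate}[label=(H\arabic*),leftmargin=*,itemsep=1pt]
\item There is one group and $\beta=0$. The gradient $G_t$ is Gaussian with mean $\nabla L(n_t)$ and covariance $\sigma^2S(n_t)$. Both $L$ and $S$ are smooth, and $S\succeq s_{\min}I$ on every tangent space, with $s_{\min}>0$.
\item On the sphere, $L$ has finitely many critical values and exactly one local minimum $n^*$. Its Hessian $H$ there is positive definite and commutes with $S_*=S(n^*)$. Their eigenvalues in a common basis are $h_k$ and $s_k$.
\item The ratio $\sigma^2/\gamma$ is fixed and exceeds $L_2^2/(2Ds_{\min})$, where $L_2=\sup_{\|w\|=1}\|\nabla^2L(w)\|$.
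\end{enumerate}
The last condition keeps the typical step below the stability threshold on the whole sphere. The loss $1-n^*\!\cdot n$ of \cite{sadrtdinov} satisfies (H2) for every $S$.

The harmonic theory of \cite{itin} fixes the angular step $\eta_0\in(0,2/\max_kh_k)$ and the mode temperatures through
\begin{equation}\label{eq:thermostat}
\sigma^2\eta_0^2\sum_k\frac{s_k}{1-R_k}=2\gamma,\qquad R_k=\frac{\eta_0h_k}{2},\qquad T_k=\frac{\eta_0\sigma^2s_k}{2(1-R_k)} .
\end{equation}
Its angular dynamics is the stationary Gaussian chain
\begin{equation}\label{eq:AR}
X_{t+1}=X_t-\eta_0(HX_t+\xi_t),\qquad \xi_t\sim\mathcal N(0,S_*),
\end{equation}
which is reversible under (H2). We write $\langle\cdot\rangle$ for its expectation. For centred polynomials $F,F'$ in $(X_0,X_1)$, put
\[
F\rev(X_0,X_1)=F(X_1,X_0),\qquad \cov F{F'}=\sum_{t\in\mathbb Z}\big\langle F(X_0,X_1)\,F'(X_t,X_{t+1})\big\rangle .
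\]
This form is positive semidefinite. It vanishes on \emph{increments} $\psi(X_1)-\psi(X_0)$, and reversibility gives $\cov{F\rev}{(F')\rev}=\cov F{F'}$.

Let $x=n-(n\cdot n^*)n^*$, and identify the tangent spaces near $n^*$ by parallel transport from $n^*$. Then $\nabla L=Hx+\frac12L_3[x,x]+O(\|x\|^3)$ and $S=S_*+S'[x]+O(\|x\|^2)$, where $L_3$ is the tangential third derivative at $n^*$. With $\Delta=X_1-X_0$ and $V=S_*^{-1}(\Delta/\eta_0+HX_0)$, define
\begin{equation}\label{eq:E1}
E_1=\tfrac12V\cdot L_3[X_0,X_0]-\tfrac12V^\top S'[X_0]V+\tfrac12\Tr\big(S_*^{-1}S'[X_0]\big),\qquad W=E_1\rev-E_1 .
\end{equation}

\begin{theorem}[Unequal temperatures produce entropy]\label{thm:size}
Assume \textup{(H1)--(H3)} and put $I_k=(2-R_k)/(1-R_k)$. For any family of ergodic stationary states, as $\gamma\to0$,
\begin{equation}\label{eq:size}
\Pi_*=2\gamma\,\frac{\sum_{j<k}I_jI_k\,(T_j-T_k)^2}{\big(\sum_kT_k\big)\big(\sum_kI_kT_k\big)}+\Pi_{\mathrm{anh}}+o(\gamma),
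\qquad \Pi_{\mathrm{anh}}=\frac{\sigma^2}{2}\cov WW\ge0 .
\end{equation}
In particular, $\Pi_*=o(\gamma)$ requires all $T_k$ to be equal. If $L_3=0$ and $S'=0$, this condition is also sufficient.
\end{theorem}

When all $R_k$ are small, the first term is approximately $4\gamma(D/D_{\mathrm{eff}}-1)$, where $D_{\mathrm{eff}}=(\Tr S_*)^2/\Tr S_*^2$. Noise concentrated in few directions therefore produces much entropy during one relaxation time of the norm. A fluctuation of a hot mode changes the shared step size more than a fluctuation of a cold mode does. The two modes thus influence each other unequally, and the order of events can be read from the record.

\subsection{Response to the fluctuating norm}

For a random variable, $O(\sigma^j)$ will mean that every $L^p$ norm with $p<\infty$ is at most $C_p\sigma^j$ for small $\sigma$. For the true process, define $X_t$ and $M_t$ by
\[
x_t=\sigma X_t,\qquad 1/y_t=\eta_0e^{\sigma M_t}.
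\]

\begin{lemma}[Concentration]\label{lem:conc}
Under \textup{(H1)--(H3)}, uniformly over stationary states, $y_0^{\pm1}=O(1)$, $n_0-n^*=O(\sigma)$ and $M_0=O(1)$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. By this lemma, $(n_0,n_1,y_0,y_1)$ leaves any fixed neighbourhood of its limit with probability smaller than every power of $\sigma$. All quantities below have moments that are at most polynomial in $1/\sigma$. Their Taylor expansions therefore hold in the sense just defined.

For $\beta=0$, \eqref{eq:riccati} reads $y_1=\alpha^2y_0/\mu_0^2$. Hence
\begin{equation}\label{eq:dM}
M_1-M_0=-\sigma Q+O(\sigma^3),\qquad Q=\|\Delta\|^2-2\gamma/\sigma^2 .
\end{equation}
In the chain \eqref{eq:AR}, $a_k:=\langle\Delta_k^2\rangle=\eta_0^2s_k/(1-R_k)$. Thus \eqref{eq:thermostat} says that $\langle Q\rangle=0$.

In any subsequential limit law as $\sigma\to0$, the variable $M_t$ is constant in time, and $X_t$ obeys \eqref{eq:AR} with $\xi_t$ independent of the past, including $M$. Then $X$ is a function of the $\xi_t$ and is independent of $M$. With the moment bounds this gives, for every polynomial $F$ and every $j\ge0$,
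\begin{equation}\label{eq:indep}
\E[M_0^jF]=\E[M_0^j]\,\langle F\rangle+o(1).
\end{equation}

We need the next order. Let $Y=V\cdot\Delta/\eta_0-D$, the score of the chain \eqref{eq:AR} with respect to $\log\eta_0$. For a centred polynomial $F$, let
\[
\psi_F(X)=\sum_{t\ge0}\big\langle F(X_t,X_{t+1})\,\big|\,X_0=X\big\rangle
\]
be the usual martingale corrector \cite{gordin}. It is a polynomial.

\begin{lemma}[Linear response]\label{lem:response}
For every centred polynomial $F$,
\begin{align}
\E F&=\sigma\big(\E[M_0]\,\cov FY-\cov F{E_1}\big)+o(\sigma),\label{eq:R1}\\
\E[M_0F]&=\sigma\big(\E[M_0^2]\,\cov FY-\E[M_0]\,\cov F{E_1}-\langle Q\,\psi_F(X_1)\rangle\big)+o(\sigma).\label{eq:R2}
\end{align}
\end{lemma}
\begin{proof}
Put $F^\circ=F+\psi_F(X_1)-\psi_F(X_0)$. In the chain \eqref{eq:AR}, the polynomials $F^\circ$, $Y$ and $E_1$ have conditional mean zero given $X_0$. Hence $\langle F^\circ Y\rangle=\cov FY$ and $\langle F^\circ E_1\rangle=\cov F{E_1}$.

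In the true process, given $\cF_0$, the variable $X_1$ differs by $O(\sigma^2)$ from a Gaussian vector. Up to $O(\sigma^2)$, its mean and covariance are
\[
X_0-\eta_0(1+\sigma M_0)HX_0-\tfrac12\sigma\eta_0L_3[X_0,X_0],\qquad
\eta_0^2\big((1+2\sigma M_0)S_*+\sigma S'[X_0]\big).
\]
The logarithmic derivative of this Gaussian density at $\sigma=0$ is $M_0Y-E_1$. Therefore
\[
\E[F^\circ\,|\,\cF_0]=\sigma M_0\langle F^\circ Y\,|\,X_0\rangle-\sigma\langle F^\circ E_1\,|\,X_0\rangle+O(\sigma^2).
\]
Stationarity gives $\E F=\E F^\circ$ and $\E[M_0F]=\E[M_0F^\circ]+\E[(M_1-M_0)\psi_F(X_1)]$. Now apply \eqref{eq:dM} and \eqref{eq:indep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Step 1: the harmonic chain.} Split $Y$ into its modal terms,
\[
Y_k=\frac{(\Delta_k/\eta_0+h_kX_{0,k})\,\Delta_k}{\eta_0s_k}-1=\frac{\xi_k(\xi_k+h_kX_{0,k})}{s_k}-1 .
\]
They are independent martingale differences, with variances $2+R_k/(1-R_k)=I_k$. Since $2X_{0,k}\Delta_k=X_{1,k}^2-X_{0,k}^2-\Delta_k^2$, the term $Y_k$ differs from $\Delta_k^2/a_k-1$ by an increment. So $Q$ differs from $\sum_ka_kY_k$ by an increment, and
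\begin{equation}\label{eq:three}
I:=\cov YY=\sum_kI_k,\qquad \chi:=\cov QY=\sum_ka_kI_k,\qquad \cov QQ=\sum_ka_k^2I_k .
\end{equation}
It also follows that $Y\rev-Y$ is an increment. The polynomials $Q$ and $Y$ are even and $E_1$ is odd, so $\cov Q{E_1}=\cov Y{E_1}=0$.

\emph{Step 2: fluctuations of the norm.} Stationarity and \eqref{eq:dM} give $\E Q=O(\sigma^2)$. By \eqref{eq:R1}, $\E M_0\to0$. Stationarity of $M_t^2$ gives $2\E[M_0Q]=\sigma\langle Q^2\rangle+o(\sigma)$. Using \eqref{eq:R2} and $\langle Q^2\rangle+2\langle Q\psi_Q(X_1)\rangle=\cov QQ$, we obtain
\begin{equation}\label{eq:v}
\E M_0^2\longrightarrow v:=\frac{\cov QQ}{2\chi}.
\end{equation}

\emph{Step 3: expansion of \eqref{eq:Pi}.} Consider a step from $n_0$ to $n_1$ with angular step size $\eta_0e^{\sigma M}$. Apart from a constant and a term symmetric in the two directions, its negative log-density is
\[
\frac{1}{2\sigma^2}\big\|S(n_0)^{-1/2}\big(e^{-\sigma M}\tau_0^+/\eta_0+\nabla L(n_0)\big)\big\|^2+D\sigma M+\tfrac12\log\frac{\det S(n_0)}{\det S_*}.
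\]
Since $\tau_0^+=\sigma\Delta+O(\sigma^3)$, this equals
\begin{equation}\label{eq:expansion}
E_0+\sigma(E_1-MY)+\sigma^2\big(E_2+ME_2'+\tfrac12M^2E_2''\big)+O(\sigma^3).
\end{equation}
All coefficients are polynomials in $(X_0,X_1)$. Here $E_0=\frac12V^\top S_*V$, the polynomial $E_2'$ is odd, and $E_2''=\Delta^\top S_*^{-1}\Delta/\eta_0^2+V\cdot\Delta/\eta_0$ has mean $\langle E_2''\rangle=I$.

The reversed step has size $1/\tilde y_0=y_1/K^2=\eta_0e^{\sigma(u-M_1)}$, where $u$ is defined by $K^2=\eta_0^{-2}e^{-\sigma u}$. Thus $\Pi(K)$ is the mean of \eqref{eq:expansion} at $(X_1,X_0,u-M_1)$ minus its mean at $(X_0,X_1,M_0)$. The matrix $S_*^{-1}H$ is symmetric, so $E_0\rev-E_0$ is an increment and has mean exactly zero. By \eqref{eq:indep}, reversibility and $\E M_0\to0$, the terms of order $\sigma^2$ contribute $\frac12\sigma^2Iu^2+o(\sigma^2)$. Uniformly for $|u|\le1$,
\[
\Pi(K)=\sigma\,\E\big[W+M_0Y+M_1Y\rev-uY\rev\big]+\tfrac12\sigma^2Iu^2+o(\sigma^2).
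\]

\emph{Step 4: the four remaining terms.} Since $W\rev=-W$, we have $\cov W{E_1\rev}=-\cov W{E_1}$, and hence $\cov WW=-2\cov W{E_1}$. Lemma~\ref{lem:response}, with $\psi_Y=0$, gives
\[
\E W=\tfrac12\sigma\cov WW+o(\sigma),\qquad \E Y\rev=o(\sigma),\qquad \E[M_0Y]=\sigma vI+o(\sigma).
\]
Together with \eqref{eq:dM} it also gives
\[
\E[M_1Y\rev]=\sigma vI-\sigma\sum_{t\ge0}\big\langle Q(X_0,X_1)\,Y\rev(X_t,X_{t+1})\big\rangle+o(\sigma).
\]
By reversibility, the sum equals $\sum_{t\ge0}\langle Y(X_0,X_1)\,Q(X_t,X_{t+1})\rangle$. This is $\chi$, because the terms with $t<0$ vanish. Therefore
\[
\sigma^{-2}\,\Pi(K)\longrightarrow\tfrac12\cov WW+2vI-\chi+\tfrac12Iu^2
\]
uniformly for $|u|\le1$. As $\Pi$ is convex in $K^2$, its minimum lies in this range for small $\sigma$. So $\sigma^{-2}\Pi_*$ converges to the value at $u=0$. By \eqref{eq:three}, \eqref{eq:v} and Lagrange's identity,
\[
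2vI-\chi=\frac{\sum_{j<k}I_jI_k(a_j-a_k)^2}{\sum_ka_kI_k}.
\]
Substituting $\sigma^2a_k=2\gamma T_k/\sum_jT_j$ gives \eqref{eq:size}.
\end{proof}

\subsection{Curvature change along a step}

The diagnostic of time asymmetry in \cite{itin} is
\[
\cA=(w_1-w_0)^\top\big[\nabla^2L(w_1)-\nabla^2L(w_0)\big](w_1-w_0).
\]
The identities of that paper leave the sign of its mean open. For isotropic Gaussian noise, its anharmonic part is a negative multiple of an entropy production. A related link with third derivatives is known for the Euler scheme at a fixed step \cite{katsoulakis}.

\begin{corollary}[Sign and size of the curvature change]\label{cor:A}
Assume \textup{(H1)--(H3)}, with $S(n)$ the identity on every tangent space. Then
\[
\E\cA=-6\eta_0\sigma^2\,\Pi_{\mathrm{anh}}-24\,\eta_0^2\sum_kh_kT_k^2+o(\gamma^2).
\]
In particular $\E\cA<0$ for small $\gamma$.
\end{corollary}
\begin{proof}
The observable is scale-invariant, so we rescale the midpoint $\bar w$ of the step to unit length. Write $w_1-w_0=d+e\bar w$ with $d\perp\bar w$. By \eqref{eq:dM}, $e=(r_1^2-r_0^2)/2=\frac12\sigma^2Q+O(\sigma^4)$. Homogeneity gives $\nabla^3L(\bar w)[\bar w,\cdot,\cdot]=-2\nabla^2L(\bar w)$. Expanding about the midpoint,
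\[
\cA=\nabla^3L(\bar w)[d,d,d]-3\sigma^4Q\,\Delta^\top H\Delta+O(\sigma^5).
\]
Setting $r_1=r_0$ changes the first term by $O(\sigma^5)$ and makes it a smooth antisymmetric function of $(x_0,x_1)$. Its cubic part is $\sigma^3L_3[\Delta,\Delta,\Delta]$. Its quartic part has mean $o(\sigma^4)$ by reversibility of \eqref{eq:AR}.

For isotropic noise, \eqref{eq:E1} shows that $W+L_3[\Delta,\Delta,\Delta]/(6\eta_0)$ is an increment. By Step~4 above, the cubic part has mean $-6\eta_0\sigma^2\Pi_{\mathrm{anh}}+o(\sigma^4)$. Finally, $\langle Q\,\Delta^\top H\Delta\rangle=2\sum_kh_ka_k^2$ and $\sigma^2a_k=2\eta_0T_k$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The infinite irreversibility of the weights comes from treating the norm as an even variable. Once the norm is inverted, the entropy production is finite under (N), and its minimum over the inversion radii is exactly what an observer of the directions can detect. The reduced and the full descriptions in the question of \cite{itin} therefore give the same number. That number is positive, so an equilibrium description can hold only approximately. In the regime of Section~\ref{sec:size}, freezing the norm misses a contribution of order $\gamma$ per step unless the mode temperatures agree. Table~\ref{tab:status} collects the statements.

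\begin{table}[t]
\centering\small
\caption{Main statements and their assumptions. All require $0\le\beta<1-\gamma<1$. All except the first concern ergodic stationary states.}
\label{tab:status}
\begin{tabular}{lll}
\toprule
Statement & Level & Assumptions\\
\midrule
Norm inversion (Theorem~\ref{thm:reversal}) & exact, pathwise & admissible path of a group\\
No local reversal with memory (Corollary~\ref{cor:local}) & exact & (N)\\
Formula for $\Pi_*$ (Theorem~\ref{thm:main}) & exact & (N)\\
$\Pi_*>0$ (Theorem~\ref{thm:positive}) & exact & (N)\\
Temperature formula (Theorem~\ref{thm:size}) & $\gamma\to0$ & (H1)--(H3)\\
$\E\cA<0$ (Corollary~\ref{cor:A}) & $\gamma\to0$ & (H1)--(H3), isotropic noise\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
Condition (N) excludes purely discrete minibatch noise and noise of deficient rank. The probabilistic results concern fully scale-invariant networks, although Theorem~\ref{thm:reversal} also applies to a group coupled to a trained head. Adaptive optimizers are not covered, since they do not satisfy \eqref{eq:constraint}. We prove convergence of the log-likelihood ratio in probability, which is what the testing exponent requires. We do not claim convergence of its mean. Theorem~\ref{thm:size} holds at fixed dimension, and we report no network experiments.

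\paragraph{Open questions.}
(1)~\emph{What replaces \eqref{eq:size} with memory or with several groups?} Formula \eqref{eq:Pi} still applies, but the concentration and response estimates have to be extended. (2)~\emph{Is there a quantitative form of Theorem~\ref{thm:positive}?} Our proof uses rare quiet stretches and gives no useful lower bound in terms of $\gamma$ and the dimension. (3)~\emph{Does AdamW have a comparable reversal?} Its second moment is a further hidden variable, which is not determined by the angles between steps.

\appendix
\section{Proofs}\label{app:proofs}

This appendix proves Lemma~\ref{lem:conc}. Normalize $L(n^*)=0$, and write $\ell_t=L(n_t)$ and $G_t=\nabla L(n_t)+\sigma\xi_t$. The dynamics is
\[
n_{t+1}=\frac{n_t-G_t/y_t}{\|n_t-G_t/y_t\|},\qquad y_{t+1}=\alpha^2\big(y_t+\|G_t\|^2/y_t\big).
\]
Constants do not depend on $\gamma$. An event is called \emph{rare} if its stationary probability is at most $Ce^{-c/\gamma}$.

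\paragraph{Lower bound on the norm.}
Since $y_{t+1}^2\ge\alpha^4(y_t^2+2\|G_t\|^2)$, we have $y_0^2\ge2\sum_{j\ge1}\alpha^{4j}\|G_{-j}\|^2$. The Gaussian integral gives $\E[e^{-s\|G_t\|^2}|\cF_t]\le(1+2s\sigma^2s_{\min})^{-D/2}$ for $s\ge0$. Hence
\[
\E e^{-sy_0^2}\le\prod_{j\ge1}\big(1+4s\sigma^2s_{\min}\alpha^{4j}\big)^{-D/2}.
\]
By (H3) we can fix $y_-$ with $L_2^2/4<y_-^2<\sigma^2Ds_{\min}/(2\gamma)$. Chernoff's bound, with $s$ a small multiple of $1/\gamma$, shows that $\{y_0<y_-\}$ is rare. The factors with $j\le1/\gamma$ show that $\E e^{-sy_0^2}\le C_p(1+s)^{-p}$ for each $p$ and small $\gamma$. Thus $1/y_0=O(1)$.

\paragraph{Upper bound on the norm.}
Along the segment from $n_t$ to $n_t-G_t/y_t$, the Hessian is bounded by $L_2$. For $y_t\ge y_-$, Taylor's formula gives
\begin{equation}\label{eq:descent}
\ell_{t+1}-\ell_t\le-\Big(1-\frac{L_2}{2y_t}\Big)\frac{\|G_t\|^2}{y_t}+\frac{\sigma\xi_t\cdot G_t}{y_t}
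\le-c_0\frac{\|G_t\|^2}{y_t}+C\sigma^2\|\xi_t\|^2 .
\end{equation}
The loss is bounded, so $\Phi_t=y_t+\ell_t/c_0$ satisfies
\[
\Phi_{t+1}\le\alpha^2\Phi_t+C\gamma(1+\|\xi_t\|^2)+\mathbf 1_{\{y_t<y_-\}}\big(C+\|G_t\|^2/y_t\big).
\]
Iterate this inequality into the past. The last terms sum to a variable whose $L^p$ norms are exponentially small in $1/\gamma$. The middle terms sum to a variable that is $O(1)$ and, by Chernoff's bound, exceeds a large constant only on a rare event. Hence $y_0=O(1)$, and $\{y_0>y_+\}$ is rare for some constant $y_+$.

\paragraph{Localization of the direction.}
For $y_t\in[y_-,y_+]$, \eqref{eq:descent} gives $\ell_{t+1}\le\ell_t-c\|\nabla L(n_t)\|^2+C\sigma^2\|\xi_t\|^2$. By (H2) there is $\delta>0$ such that $\|\nabla L\|^2\ge cL\ge c'\|n-n^*\|^2$ on $\{L\le\delta\}$. Therefore
\begin{equation}\label{eq:contract}
\ell_{t+1}\le(1-c)\,\ell_t+C\sigma^2\|\xi_t\|^2\qquad\text{if }\ell_t\le\delta\text{ and }y_t\in[y_-,y_+].
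\end{equation}
In particular $\{\ell_0\le\delta<\ell_1\}$ is rare. By stationarity there is $c_1>0$ such that, for every $j$,
\begin{equation}\label{eq:flux}
\Prob(\ell_j\le\delta<\ell_0)=\Prob(\ell_0\le\delta<\ell_j)\le Cj\,e^{-c_1/\gamma}.
\end{equation}

We show that entering $\{L<\delta\}$ costs much less than leaving it, by an argument of Freidlin--Wentzell type \cite{freidlin}. Start from any $(n,y)$ with $y\ge y_-$, and run the dynamics with $\gamma=\sigma=0$. Then $y_t$ does not decrease and $\Phi_t$ does not increase. So $y_t$ is bounded, $\nabla L(n_t)\to0$, and $\ell_t$ decreases to the loss at a critical accumulation point. If this value is positive, the point is not a local minimum. An arbitrarily small perturbation of one gradient then takes the loss below that value. There are finitely many critical values. A path with arbitrarily small total squared perturbation therefore reaches $\{L<\delta\}$ in a finite number $j$ of steps.

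By continuity, this remains true for small $\gamma$, for initial states in a neighbourhood $O$ of $(n,y)$, and for all perturbations in a small fixed tube around the chosen ones. If the perturbations and the tube are small enough, the Gaussian probability of the tube is at least $e^{-c_1/(2\gamma)}$ for small $\gamma$. By \eqref{eq:flux}, the event $\{(n_0,y_0)\in O,\ \ell_0>\delta\}$ is rare. Finitely many such neighbourhoods cover the states with $y\in[y_-,y_+]$. Hence $\{\ell_0>\delta\}$ is rare. Taking $L^p$ norms in \eqref{eq:contract} now gives $\ell_0=O(\sigma^2)$, and so $n_0-n^*=O(\sigma)$.

\paragraph{Fluctuations of the norm.}
Put $\zeta_t=\sigma M_t$, which is $O(1)$ by the first two steps. Let $\hat\eta_t=1/\max(y_t,y_-)$ and $\delta x=x_1-x_0$. Then
\[
\zeta_1-\zeta_0=2\gamma-\|\delta x\|^2+O(\sigma^4),\qquad \delta x=-\hat\eta_0(Hx_0+\sigma\xi_0)+O(\sigma^2).
\]
For $0<s<2/\max_kh_k$, define
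\[
a(s)=\sum_k\frac{s^2s_k}{1-sh_k/2},\qquad B(x,s)=\sum_k\frac{sh_kx_k^2}{2-sh_k}.
\]
Thus $\sigma^2a(\eta_0)=2\gamma$ and $a'>0$. In each mode we have the identity
\[
\delta x_k\,(\delta x_k+sh_kx_{0,k})=(1-sh_k/2)\,\delta x_k^2+\tfrac12sh_k\,(x_{1,k}^2-x_{0,k}^2).
\]
At $s=\hat\eta_0$, the left-hand side has conditional mean $\hat\eta_0^2\sigma^2s_k+O(\sigma^3)$. Moreover $B(x_1,\hat\eta_1)-B(x_1,\hat\eta_0)=O(\sigma^4)$. The corrected variable $\hat\zeta_t=\zeta_t-B(x_t,\hat\eta_t)$ therefore satisfies
\[
\hat\zeta_1-\hat\zeta_0=O(\sigma^2),\qquad
\E[\hat\zeta_1-\hat\zeta_0\,|\,\cF_0]=-\sigma^2\big(a(\hat\eta_0)-a(\eta_0)\big)+O(\sigma^3).
\]
Outside a rare event, $a(\hat\eta_0)-a(\eta_0)$ equals $\zeta_0$ times a factor between $c$ and $C$. Also $\zeta_0=\hat\zeta_0+O(\sigma^2)$. Let $j\ge1$ and $b=\|\hat\zeta_0\|_{L^{2j}}$. Expand the identity $\E\hat\zeta_1^{2j}=\E\hat\zeta_0^{2j}$ and apply H\"older's inequality. This gives
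\[
c\,\sigma^2b^{2j}\le C_j\big(\sigma^3b^{2j-1}+\sigma^4b^{2j-2}+\sigma^{4j}\big).
\]
Hence $b\le C_j'\sigma$ for every $j$, that is, $M_0=O(1)$. \qed

\end{document}
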